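\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{Var}

\title{Sharp Pointwise Asymptotics for the Laplacian of\\ Sparse Regularised Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratically regularised optimal transport of a point cloud onto itself yields a sparse, bistochastic affinity matrix for manifold learning. Zhang, Mordant, Matsumoto and Schiebinger proved pointwise convergence of the associated Laplacian for uniform samples on a closed manifold, after replacing the optimal dual potential by a constant. We treat the \emph{exact} optimiser, for any compactly supported distribution that has a smooth positive density on a manifold near the point of interest. With $N$ samples and regularisation $\eps$, we identify the limiting operator, the leading bias and the Gaussian fluctuations throughout the range $N^{1-2/d}\ll\eps\ll N^2$, in which the number of neighbours may diverge arbitrarily slowly. Consistency holds if and only if $N/\eps\to0$. The limiting variance is explicit, and in every dimension it is strictly smaller than that of the constant-potential approximation. The results persist under heteroskedastic noise in sufficiently high ambient dimension.
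\end{abstract}

\section{Introduction}

Data with many coordinates often vary along only a few directions at a time. A common way of exploiting this is to join nearby observations by a weighted graph and to use its Laplacian in place of the Laplace--Beltrami operator of an unknown manifold \citep{BN03,CL06}. \citet{ZMMS23} proposed to obtain the weights from a quadratically regularised optimal transport (QOT) problem. The resulting graph is sparse and adapts to the sampling density. The price is that every weight depends on the whole sample through a non-smooth optimisation problem.

This paper determines the effect of that dependence on the Laplacian. Section~\ref{sec:background} recalls the construction and earlier work, and Section~\ref{sec:contrib} summarises our contributions. The results are in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendix.

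\subsection{Manifold learning: affinity matrices and their limits}\label{sec:background}

Let $X_1,\dots,X_N$ be independent with law $\mu$ on $\R^p$, and add a fixed point $X_0=x_0$ near which $\mu$ is carried by a $d$-dimensional manifold. Set $C_{ij}=|X_i-X_j|^2/2$. Let $\mathcal K^\circ$ be the set of symmetric non-negative $(N+1)\times(N+1)$ matrices with zero diagonal and unit row sums. The QOT affinity matrix is
\begin{equation}\label{eq:QOT}
W=\argmin_{A\in\mathcal K^\circ}\ \sum_{i,j}C_{ij}A_{ij}+\frac{\eps}{2(N+1)}\sum_{i,j}A_{ij}^2. \tag{QOT}
\end{equation}
Thus the coupling $\pi=A/(N+1)$ is penalised by $\frac\eps2\|\pi\|_F^2$, which is the scaling in the main theorem of \citet{ZMMS23}. Bistochastic projections in Frobenius norm go back to \citet{ZS06}; see \citet{LMM21} for QOT in general.

\subsubsection{Laplacians of explicit kernels}
For a prescribed kernel of bandwidth $h$, pointwise convergence is classical \citep{HAL07,THJ10}. The bias is of order $h^2$ and the fluctuations are of order $(Nh^{d+2})^{-1/2}$ \citep{S06}. Central limit theorems were proved by \citet{GK06} and, with rates, by \citet{BP26}. In these works the operator is a sum of independent terms, or a ratio of such sums.

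\subsubsection{Bistochastic normalisations}
Bistochastic scaling of the Gaussian kernel, that is, entropic self-transport, was studied by \citet{MC19}, \citet{LCK21} and \citet{WR21}. On closed manifolds, \citet{CL22} obtain the classical error bounds up to logarithms, in a $2$-norm over the sample, for approximate scalings constrained to be bounded below. \citet{M24} proves pointwise central limit theorems for entropic potentials and their gradients with decreasing regularisation. His strategy is to linearise the dual equation, invert by a Neumann series and apply the Lindeberg--Feller theorem. We follow that outline. The estimates have to be different, since QOT is not a matrix scaling and the support of $W$ is itself unknown.

\subsubsection{Quadratic regularisation}
The main theorem of \citet{ZMMS23} assumes that $\mu$ is uniform on a closed manifold and that $N\ll\eps\ll N^2$. It gives $L^2$ convergence at $x_0$ for an \emph{approximation} of $W$, the Epanechnikov kernel obtained from a constant dual potential.

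For absolutely continuous marginals on $\R^d$, much has been learnt since. \citet{WX24} found the sharp size of the support in self-transport, and \citet{GGK26} and \citet{GN26a} treated distinct marginals. On uniformly convex domains, \citet{GN26b} identify the limiting profiles and the leading term of the conditional mean. For equal marginals their formula gives the drift in \eqref{eq:limit} below. These results do not involve sampling. For empirical marginals, \citet{GdBN25} prove central limit theorems at fixed regularisation, where no differential operator appears. We know of no earlier limit law for the Laplacian of \eqref{eq:QOT} with shrinking neighbourhoods.

\subsection{Contributions: from the approximate to the exact plan}\label{sec:contrib}

We improve the main theorem of \citet{ZMMS23} in four ways.
\begin{itemize}
\item We treat the exact matrix $W$ and non-uniform densities. Away from $x_0$ we assume only compact support, so boundaries, atoms and components of other dimensions are allowed there.
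\item We replace convergence by an expansion in every $L^q$, with the leading bias and a central limit theorem. It holds as soon as the number of neighbours diverges, even below the order $\log N$ associated with connectivity of random geometric graphs.
\item We prove that their condition $N/\eps\to0$ is both necessary and sufficient for consistency of the exact operator.
\item We prove that solving \eqref{eq:QOT} strictly reduces the asymptotic variance, compared with the Epanechnikov kernel of the same radius.
\end{itemize}

\subsubsection{Sketch of the theoretical results}
Write $\rho$ for the density near $x_0$ and $\omega_d$ for the volume of the unit ball of $\R^d$. Define
\begin{equation}\label{eq:hk}
h=\Big(\frac{(d+2)\,\eps}{\omega_d\,\rho(x_0)N(N+1)}\Big)^{\frac1{d+2}},
\qquad
k=\frac{\eps}{(N+1)h^2}=\frac{\omega_d\,\rho(x_0)Nh^d}{d+2}.
\end{equation}
The neighbourhood of $x_0$ will have radius about $h$ and contain about $(d+2)k$ points. The range $N^{1-2/d}\ll\eps\ll N^2$ is exactly the range in which $h\to0$ and $k\to\infty$. The discrete operator and its limit are
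\begin{align}
\Delta_Ng&=\frac{2(d+4)}{h^2}\sum_{j=1}^NW_{0j}\big(g(X_j)-g(x_0)\big),\label{eq:operator}\\
\Delta_\rho g&=\Delta g(x_0)+\frac d{d+2}\,\nabla\log\rho(x_0)\cdot\nabla g(x_0),\label{eq:limit}
\end{align}
where $\nabla$ and $\Delta$ are the gradient and the Laplace--Beltrami operator of the manifold.

\medskip\noindent\textbf{Informal version of Theorem~\ref{thm:main}.} \emph{There are a linear functional $\mathcal B$ and an explicit constant $\sigma_d$, depending only on $d$, such that}
\[
\Delta_Ng\approx\Delta_\rho g+h^2\mathcal B(g)+\sqrt{N/\eps}\;\mathcal N\big(0,\sigma_d^2|\nabla g(x_0)|^2\big).
\]

The proof has two parts. We first build a random potential that satisfies the marginal constraints near $x_0$ more accurately than the size of the sampling fluctuations. Two deterministic lemmas then show that the optimal potential is equally close to it, whatever happens far from $x_0$.

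\section{Theoretical contributions}\label{sec:theory}

The following assumption is in force throughout.

\begin{assum}\label{ass}
The probability measure $\mu$ has compact support in $\R^p$. In some neighbourhood of $x_0$ it equals $\rho\,\mathrm{vol}_\MC$, where $\MC\ni x_0$ is a smooth embedded submanifold without boundary, of dimension $d\ge1$, and $\rho$ is smooth and positive.
\end{assum}

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They, and the constants in $\Oh(\cdot)$, may depend on $\mu$, $x_0$ and the test function $g$, but not on $N$ or $\eps$. Asymptotic estimates are asserted for large $N$. Balls are closed, and points are counted with multiplicity.

After a rigid motion, $x_0=0$ and $\supp\mu$ is parametrised near $0$ by $\psi(\xi)=(\xi,f(\xi))$, $\xi\in\R^d$, where $f$ is smooth, $f(0)=0$ and $Df(0)=0$. In these coordinates the metric is $I+\Oh(|\xi|^2)$. Hence $\nabla g(x_0)$ and $\Delta g(x_0)$ are the Euclidean gradient and Laplacian of $G=g\circ\psi$ at $0$. Put
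\[
\varrho_0=\frac{d+2}{\omega_d},\qquad
\varrho=\varrho_0\,\frac{\rho\circ\psi}{\rho(x_0)}\sqrt{\det D\psi^\top D\psi},\qquad
K(z)=\frac{[1-|z|^2]_+}2,\qquad P(z)=\frac{\mathbf 1_{\{|z|<1\}}}{\omega_d}.
\]
Integration in polar coordinates on $\R^d$ gives
\begin{equation}\label{eq:moments}
\varrho_0\int K=1,\qquad \varrho_0\int z_1^2K=\frac1{d+4},\qquad \varrho_0\int_{|z|<1}z_1^2=1 .
\end{equation}

Problem \eqref{eq:QOT} is a strictly convex quadratic programme on a non-empty polytope. By the Karush--Kuhn--Tucker conditions there is a vector $u$, the dual potential in units of $h^2$, such that
\begin{equation}\label{eq:dual}
W_{ij}=\frac1k[u_i+u_j-c_{ij}]_+\quad(i\ne j),\qquad W_{ii}=0,\qquad\sum_jW_{ij}=1,
\end{equation}
where $c_{ij}=C_{ij}/h^2$. This vector need not be unique. All our bounds hold for every choice.

\subsection{Nearly optimal potentials}\label{sec:potentials}

We begin with a deterministic approximation. Its second-order correction plays the same role as that of the population scaling factor in \citet[Lemma~3.2]{CL22}.

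\begin{lemma}\label{lem:pop}
There are smooth functions $v_0,v_1$ near $0\in\R^d$, with
$v_0=\frac14\big(\rho(x_0)/\rho\circ\psi\big)^{2/(d+2)}$, such that $v_h=v_0+h^2v_1$ and
\[
s_h(y,y')=v_h(hy)+v_h(hy')-\frac{|\psi(hy)-\psi(hy')|^2}{2h^2}
\]
have the following properties as $h\to0$.
\begin{enumerate}
\item[(a)] Uniformly for $hy$ in a neighbourhood of $0$,
\[
\int_{|y'-y|\le2}[s_h(y,y')]_+\,\varrho(hy')\dd y'=1+\Oh(h^4).
\]
\item[(b)] The quantity
\[
\mathcal L_hg=\frac{2(d+4)}{h^2}\int_{|y|\le2}[s_h(0,y)]_+\big(G(hy)-G(0)\big)\varrho(hy)\dd y
\]
equals $\Delta_\rho g+o(1)$ if $g\in C^2(\R^p)$, and $\Delta_\rho g+h^2\mathcal B(g)+o(h^2)$ if $g\in C^4(\R^p)$. Here $\mathcal B(g)$ is a fixed linear combination of the derivatives of $G$ at $0$ of orders one to four. Its fourth-order part is $\Delta_{\R^d}^2G(0)/(4(d+6))$.
\end{enumerate}
\end{lemma}

On the sample, $v_h$ violates the constraints by an amount of order $k^{-1/2}$. This is the order of the fluctuations that we want to compute, so a random correction is needed. Assume $h\to0$ and $k\to\infty$, and set
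\[
L=\min(\log^2k,\,h^{-1/2}),\qquad \tau=\frac{\log k}{\sqrt k},\qquad \eta=k^{-\frac1{d+3}},\qquad
\beta=h^4+\tau(\eta+\sqrt h).
\]
Eventually $\tau\le\eta$ and $1/k\le\tau\eta$. Moreover, for each $\kappa>0$,
\begin{equation}\label{eq:small}
\beta+e^{-\kappa L}=o(h^3+k^{-1/2}).
\end{equation}
Only the term $\tau\sqrt h$ needs comment. It is at most $k^{-1/2}/\log k$ if $h\le(\log k)^{-4}$. Otherwise $\tau\le(\log k)^{-16}\le h^4$ for large $k$.

Let $D=\{y\in\R^d:|y|\le3L\}$. For $X_j\in\psi(hD)$ put $Y_j=\psi^{-1}(X_j)/h$, and define
\[
\nu_N=\frac1k\sum_{j\ge1:\,X_j\in\psi(hD)}\delta_{Y_j},\qquad
\nu=\E\nu_N=\varrho(hy)\mathbf 1_D(y)\dd y,\qquad \zeta=\nu_N-\nu .
\]
Linearising the constraints in flat space leads to convolution with $\delta_0+P$. This measure has a convolution inverse. Indeed, $T=(P*P-P)/2$ has $\|T\|_{L^1}<1$, because $P$ and $P*P$ are probability densities that are both positive near $0$. Since $(\delta_0+P)*(\delta_0-P/2)=\delta_0-T$, the series
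\[
H=(\delta_0-P/2)*\sum_{m\ge0}T^{*m}
\]
defines a finite, rotation invariant signed measure with $(\delta_0+P)*H=\delta_0$. Our correction is $w=-(d+2)^{-1}H*K*\zeta$. It satisfies
\begin{equation}\label{eq:corrector}
\varrho_0\int_{|y'-y|<1}\big(w(y)+w(y')\big)\dd y'=-K*\zeta(y),\qquad y\in\R^d .
\end{equation}

\begin{lemma}\label{lem:random}
Let $g\in C^2(\R^p)$ and $\gamma=\nabla g(x_0)\in\R^d$. Put
\begin{gather*}
\tilde s(y,y')=s_h(y,y')+w(y)+w(y'),\qquad \phi(y)=\frac{G(hy)-G(0)}h,\\
F(y)=(\gamma\cdot y)K(y)+\omega_d^{-1}\big(H*K*(\gamma\cdot\nabla K)\big)(y).
\end{gather*}
With probability at least $1-e^{-\kappa\log^2k}$, the following hold.
\begin{enumerate}
\item[(a)] $\sup|w|=\Oh(\tau)$, and $\kappa r^d\le\nu_N(B)\le Cr^d$ for every ball $B\subset D$ of radius $r\ge1/8$.
\item[(b)] $\int[\tilde s(y,y')]_+\dd\nu_N(y')=1+\Oh(\beta)$, uniformly for $|y|\le2L$.
\item[(c)] $\int[\tilde s(0,y)]_+\,\phi(y)\dd\nu_N(y)=\dfrac{h\,\mathcal L_hg}{2(d+4)}+\zeta(F)+\Oh(\beta)$.
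\end{enumerate}
\end{lemma}

\subsection{Locality and robustness of the optimal potential}\label{sec:locality}

The two lemmas of this section are deterministic. We are given points $y_0=0,y_1,\dots,y_N$ of a Euclidean space, a number $k>0$, symmetric costs with
\begin{equation}\label{eq:cost}
\big|c_{ij}-\tfrac12|y_i-y_j|^2\big|\le\tfrac1{10}\qquad(i\neq j),
\end{equation}
and a pair $(u,W)$ satisfying \eqref{eq:dual}.

The first lemma bounds the potential and the edge lengths. \citet[Theorem~3.1]{WX24} obtain a global bound for continuous marginals by examining the maximum of the potential, using concavity. We examine a penalised maximum, in the manner of Ekeland's principle, and use a counting argument. This gives a local bound and accommodates the zero diagonal.

\begin{lemma}\label{lem:apriori}
Let $z$ be a point and $R\ge100$. Suppose that, for every $i$, the ball with centre $y_i$ and radius $(R+|y_i-z|)/100$ contains at least $k+2$ of the points. If $|y_i-z|\le R$, then $|u_i|\le R^2$, and $W_{ij}=0$ whenever $|y_i-y_j|\ge R$.
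\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:envelope}
\sqrt{[u_l]_+}\le(R+|y_l-z|)/10\qquad\text{for all }l.
\end{equation}
Suppose not. Let $i$ maximise $\sqrt{[u_i]_+}-|y_i-z|/10$ and put $t=\sqrt{u_i}$. Then $t>(R+|y_i-z|)/10\ge10$, and
\[
\sqrt{[u_l]_+}\le t+|y_l-y_i|/10\qquad\text{for all }l.
\]
The error in \eqref{eq:cost} is at most $t^2/100$. The set $S=\{j\ne i:|y_j-y_i|\le t/10\}$ has at least $k+1$ elements. Let $S'=\{j\in S:u_j\le-0.9\,t^2\}$. For $j\in S\setminus S'$ we have $kW_{ij}\ge(1-0.9-0.005-0.01)t^2\ge t^2/12$. Hence $|S\setminus S'|\le12k/t^2$.

Let $S''$ be the set of $l$ with $W_{jl}>0$ for some $j\in S'$. As $W$ is bistochastic, $|S'|\le|S''|$. For such a pair $j,l$, put $x=|y_l-y_i|/t$. From $u_l>c_{jl}-u_j$ we get
\[
0.89+\tfrac12[x-0.1]_+^2<u_l/t^2\le(1+x/10)^2 .
\]
For $x\ge1$ the left side exceeds the right side by $0.49x^2-0.3x-0.105>0$, so $x<1$. If $l\ne i$, it follows that $kW_{il}\ge(1+0.89-0.5-0.01)t^2\ge t^2$. Therefore $|S''|\le1+k/t^2$ and $|S|\le1+13k/t^2<k+1$. This contradiction proves \eqref{eq:envelope}.

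Now let $|y_i-z|\le R$, $W_{ij}>0$ and $r=|y_i-y_j|$. By \eqref{eq:envelope},
\[
\frac{r^2}2-\frac1{10}<u_i+u_j\le\frac{4R^2+(2R+r)^2}{100},
\]
which is impossible for $r\ge R$. At least one such $j$ exists, so $u_i>-\frac1{10}-u_j\ge-\frac1{10}-\frac9{100}R^2$. Finally $u_i\le R^2/25$ by \eqref{eq:envelope}.
\end{proof}

The second lemma says that a potential which nearly satisfies the constraints on a large ball is nearly optimal at its centre. It is an overlap argument of Doeblin type. An extreme error at one point forces the opposite error at most of its neighbours, which is impossible because these are also neighbours of one another. Positivity near the diagonal is used in a related way by \citet{GN26b} to classify continuum blow-up limits. Write $I_r=\{i:|y_i|\le r\}$.

\begin{lemma}\label{lem:stability}
Let $A,R,L\ge1$ and $\delta\ge0$. Suppose that $|u_i|\le A$ and $\tilde u_i\in[1/5,1/3]$ for $i\in I_{L+R}$. Suppose also that, for every $i\in I_L$:
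\begin{enumerate}
\item[(a)] $W_{ij}=0$ whenever $|y_i-y_j|>R$;
\item[(b)] at most $Ak$ points lie within distance $R$ of $y_i$, and at least $2+k/A$ lie within distance $1/4$;
\item[(c)] $\big|k^{-1}\sum_{j\ne i:\,|y_j-y_i|\le R}[\tilde u_i+\tilde u_j-c_{ij}]_+-1\big|\le\delta$.
\end{enumerate}
Then $\max_{i\in I_R}|u_i-\tilde u_i|\le C(\delta+e^{-\kappa L})$, where $C$ and $\kappa$ depend only on $A$ and $R$.
\end{lemma}

\begin{proof}
Put $e_i=u_i-\tilde u_i$, $s_{jl}=\tilde u_j+\tilde u_l-c_{jl}$ and $M(r)=\max_{i\in I_r}|e_i|$. Fix $0\le r\le L-1$ and let $m=M(r+R+1)\le A+1$.

Take $j\in I_{r+1}$ and a sign $\varsigma=\pm1$. For $l\ne j$ with $|y_l-y_j|\le R$, the number $t_l=m+\varsigma e_l$ lies in $[0,2m]$, and $e_j+e_l=\varsigma t_l-\varsigma(m-\varsigma e_j)$. The positive part is $1$-Lipschitz, and $\varsigma([s+\varsigma t]_+-[s]_+)\ge\min([s]_+,t)$ for $t\ge0$. Hence
\[
\varsigma\big([s_{jl}+e_j+e_l]_+-[s_{jl}]_+\big)\ge\min([s_{jl}]_+,t_l)-(m-\varsigma e_j).
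\]
Sum over these $l$, of which there are at most $Ak$. By (a), (c) and \eqref{eq:dual}, the left sides add up to at most $k\delta$. All the minima are non-negative. If $|y_l-y_j|\le1/2$, then $s_{jl}\ge\frac25-\frac18-\frac1{10}>\frac16$, so the minimum is at least $t_l/(12(A+1))$. We obtain
\begin{equation}\label{eq:onestep}
\frac1k\sum_{l\ne j:\,|y_l-y_j|\le1/2}(m+\varsigma e_l)\le C(\delta+m-\varsigma e_j).
\end{equation}

Choose $i\in I_r$ and $\varsigma$ with $\varsigma e_i=M(r)$. Let $S=\{l\ne i:|y_l-y_i|\le1/4\}$, so that $|S|\ge1+k/A$, and let $\theta=\delta+m-M(r)$. By \eqref{eq:onestep} for $(i,\varsigma)$,
\[
\frac1k\sum_{l\in S}(m+\varsigma e_l)\le C\theta .
\]
In particular some $j\in S$ has $m+\varsigma e_j\le C\theta$. By \eqref{eq:onestep} for $(j,-\varsigma)$,
\[
\frac1k\sum_{l\in S\setminus\{j\}}(m-\varsigma e_l)\le C\theta .
\]
Adding the two inequalities gives $2m/A\le C\theta$. Thus $M(r)\le(1-\kappa)M(r+R+1)+\delta$ for some $\kappa\in(0,1)$. Starting from $r=R$, this can be iterated at least $L/(R+1)-1$ times, which proves the lemma.
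\end{proof}

\subsection{Convergence of the exact discrete operator}

With $J_m$ the Bessel function of the first kind, define
\begin{equation}\label{eq:sigma}
\sigma_d^2=4(d+2)(d+4)^2\int_0^\infty
\bigg(J_{\frac d2+2}(t)-\frac{J_{\frac d2+1}(t)^2}{J_{\frac d2}(t)+(t/2)^{d/2}/\Gamma(\frac d2+1)}\bigg)^2\frac{\mathrm dt}{t^3}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $N^{1-2/d}\ll\eps\ll N^2$, and let $\Delta_N$ be the operator \eqref{eq:operator} of the exact solution of \eqref{eq:QOT}. Then $0<\sigma_d<\infty$. For every $g\in C^2(\R^p)$ there are centred random variables $Z_N$, converging to $\mathcal N(0,\sigma_d^2|\nabla g(x_0)|^2)$ in law and with all moments, such that for every $1\le q<\infty$
\begin{equation}\label{eq:mainC2}
\Big\|\Delta_Ng-\Delta_\rho g-\sqrt{N/\eps}\,Z_N\Big\|_{L^q}=o\big(1+\sqrt{N/\eps}\big).
\end{equation}
If $g\in C^4(\R^p)$, then, with $\mathcal B$ as in Lemma~\ref{lem:pop},
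\begin{equation}\label{eq:mainC4}
\Big\|\Delta_Ng-\Delta_\rho g-h^2\mathcal B(g)-\sqrt{N/\eps}\,Z_N\Big\|_{L^q}=o\big(h^2+\sqrt{N/\eps}\big).
\end{equation}
\end{theorem}

The next statement imposes no lower bound on $\eps$.

\begin{corollary}\label{cor:iff}
Let $0<\eps=o(N^2)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $N/\eps\to0$;
\item[(b)] $\Delta_Ng\to\Delta_\rho g$ in $L^q$, for all $g\in C^2(\R^p)$ and $1\le q<\infty$;
\item[(c)] $\Delta_Ng\to\Delta_\rho g$ in probability, for all polynomials $g$ of degree at most two.
\end{enumerate}
\end{corollary}

\begin{remark}[Mean square error]
Since $Z_N$ is centred, \eqref{eq:mainC4} gives
\[
\E(\Delta_Ng-\Delta_\rho g)^2=h^4\mathcal B(g)^2+\sigma_d^2|\nabla g(x_0)|^2\frac N\eps+o\Big(h^4+\frac N\eps\Big).
\]
If $\mathcal B(g)\ne0$ and $\nabla g(x_0)\ne0$, the best order in the range of the theorem is therefore exactly $N^{-4/(d+6)}$. It is attained if and only if $\eps\asymp N^{(d+10)/(d+6)}$.
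\end{remark}

\begin{remark}[Normalisation]
The density enters \eqref{eq:operator} only through a scalar factor. For $N\ll\eps\ll N^2$, the convergence can be rewritten as
\[
\Big(\frac{N^2}\eps\Big)^{\frac2{d+2}}\sum_jW_{0j}\big(g(X_j)-g(x_0)\big)\longrightarrow
\frac{\varrho_0^{2/(d+2)}}{2(d+4)}\;\frac1\rho\operatorname{div}\big(\rho^{\frac d{d+2}}\nabla g\big)(x_0).
\]
For uniform samples, \citet{ZMMS23} multiply the sum by two over the squared radius and state a limit equal to $\frac12\Delta g(x_0)$. By \eqref{eq:moments}, the factor $1/2$ should read $1/(d+4)$. The difference arises because their local covariance lemma evaluates the weight at the centre of the ball.
\end{remark}

\subsection{Comparison with the Epanechnikov kernel}

The constant potential $u\equiv1/4$ gives the approximate weights $\overline W_{0j}=[1-|X_j-x_0|^2/h^2]_+/(2k)$. Let $\overline\Delta_N$ be the operator \eqref{eq:operator} with these weights. Its variance corresponds to keeping only $J_{d/2+2}$ in \eqref{eq:sigma}. The other term is the response of the optimal potential to the sample. The approximation is thus not accurate at the scale of the fluctuations, and the comparison always favours the exact plan.

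\begin{proposition}\label{prop:variance}
In the setting of Theorem~\ref{thm:main}, for $g\in C^2(\R^p)$,
\[
\frac\eps N\var(\Delta_Ng)\to\sigma_d^2|\nabla g(x_0)|^2,\qquad
\frac\eps N\var(\overline\Delta_Ng)\to\frac{8(d+4)}{d+6}|\nabla g(x_0)|^2 .
\]
For every $d\ge1$ we have $\sigma_d^2<8(d+4)/(d+6)$.
\end{proposition}

\subsection{Heteroskedastic noise}

Adding $\alpha_i+\alpha_j$ to the off-diagonal costs does not change the minimiser over $\mathcal K^\circ$. \citet{LCK21} and \citet{ZMMS23} use this invariance to prove robustness to noise for a fixed sample. Our estimates allow $N$ to grow as well. The additional error has the same form as that found by \citet{CL22} for the Gaussian kernel.

\begin{proposition}\label{prop:noise}
For $i\neq j$, replace $C_{ij}$ in \eqref{eq:QOT} by $C_{ij}+\alpha_i+\alpha_j+E_{ij}$. Here $\alpha$ is any random vector, and $E$ is any random symmetric matrix with $\max|E_{ij}|\le\lambda_N$, for a deterministic $\lambda_N=o(h^2)$. Then Theorem~\ref{thm:main} holds with the same $Z_N$, and with $\Oh(\lambda_N/h^3)$ added to the right sides of \eqref{eq:mainC2} and \eqref{eq:mainC4}.
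\end{proposition}

\begin{corollary}\label{cor:noise}
Let $N\ll\eps\ll N^2$ and regard $\R^p$ as a subspace of $\R^{p_N}$. Compute $W$ from the points $X_i+n_i$, keeping the values $g(X_i)$ in \eqref{eq:operator}. Suppose that, conditionally on the sample, the $n_i$ are independent and satisfy $\E e^{\theta\cdot n_i}\le e^{A|\theta|^2/(2p_N)}$ for all $\theta$, with $A$ fixed. Their laws may depend on $i$ and on the sample. If $p_Nh^6\gg\log N$, then $\Delta_Ng\to\Delta_\rho g$ in probability for $g\in C^2(\R^p)$. If $p_Nh^6\gg(\eps/N)\log N$, then the expansions \eqref{eq:mainC2} and \eqref{eq:mainC4} hold in probability.
\end{corollary}

\section{Conclusion and open questions}\label{sec:conclusion}

At a regular point of the distribution, the exact QOT Laplacian is governed by the local geometry and density alone. It is consistent precisely when $N/\eps\to0$, and its variance is smaller than that of its Epanechnikov approximation. This supplies part of the quantitative explanation that \citet{ZMMS23} ask for in view of their experiments.

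Several questions remain. We have not determined the fluctuations at boundary or singular points, nor the limit law when the number of neighbours stays bounded. The smoothness required of $\rho$ has not been optimised. Finally, Corollary~\ref{cor:noise} treats the noise as a worst-case perturbation of the cost. An argument that uses cancellations may allow a smaller ambient dimension.

\appendix

\section{Additional lemmas and proofs}

\subsection{The approximate potentials}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Let $v_0$ be as stated and let $v_1$ be any smooth function for the moment. For $(\xi,h)$ near $(0,0)$, including $h\le0$, and for $|z|\le2$, put
\[
S(\xi,h,z)=v_h(\xi)+v_h(\xi+hz)-\frac12\Big|\int_0^1D\psi(\xi+thz)z\dd t\Big|^2 .
\]
This function is smooth and invariant under $(h,z)\mapsto(-h,-z)$. Also $s_h(y,y')=S(hy,h,y'-y)$ and $S(0,0,z)=(1-|z|^2)/2$. By the implicit function theorem, for small $(\xi,h)$ the set $\{S>0\}$ has the form $\{t\vartheta:|\vartheta|=1,\ 0\le t<r(\xi,h,\vartheta)\}$ with $r$ smooth. Polar coordinates then give the following fact. If $\Phi(\xi,h,z)$ is smooth and invariant under $(h,z)\mapsto(-h,-z)$, then
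\begin{equation}\label{eq:even}
\int_{|z|\le2}[S]_+\Phi\dd z\quad\text{is smooth in $(\xi,h)$ near $(0,0)$ and even in $h$.}
\end{equation}

(a) Take $\Phi=\varrho(\xi+hz)$. At $h=0$, a linear change of variables and \eqref{eq:moments} show that the integral equals $(4v_0(\xi))^{(d+2)/2}\rho(\psi(\xi))/\rho(x_0)=1$. Let $m(\xi)$ be its coefficient of $h^2$ when $v_1=0$. Let $V(\xi)$ be the volume of $\{S(\xi,0,\cdot)>0\}$. Both functions are smooth, and $V>0$. By dominated convergence, the coefficient of $h^2$ for general $v_1$ is $m+2v_1\varrho V$. We choose $v_1=-m/(2\varrho V)$. Then (a) follows from \eqref{eq:even}.

(b) Suppose first that $G$ is a polynomial. By \eqref{eq:even}, the integral defining $\mathcal L_hg$ is smooth and even in $h$, and it vanishes at $h=0$. So $\mathcal L_hg=\ell_0+h^2\ell_2+\Oh(h^4)$, with $\ell_0$ and $\ell_2$ linear in $G$. To find $\ell_0$, use
\begin{align*}
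[S(0,h,z)]_+&=K(z)+h\mathbf 1_{\{|z|<1\}}\nabla v_0(0)\cdot z+o(h)\quad\text{in }L^1,\\
\varrho(hz)&=\varrho_0\big(1+h\nabla\log\rho(x_0)\cdot z\big)+\Oh(h^2),
\end{align*}
and $\nabla v_0(0)=-\nabla\log\rho(x_0)/(2(d+2))$. By \eqref{eq:moments},
\[
\ell_0=\Delta g(x_0)+\Big(2-\frac{d+4}{d+2}\Big)\nabla\log\rho(x_0)\cdot\nabla g(x_0)=\Delta_\rho g .
\]
For $g\in C^2$, replacing $G$ by its Taylor polynomial of degree two changes $\mathcal L_hg$ by $o(1)$. For $g\in C^4$, replacing $G$ by its Taylor polynomial of degree four changes $\mathcal L_hg$ by $o(h^2)$. We define $\mathcal B(g)$ as the value of $\ell_2$ for the latter polynomial.

A homogeneous quartic $G$ has mean $\Delta_{\R^d}^2G/(8d(d+2))$ on the unit sphere, and $\varrho_0\int|z|^4K=d(d+2)/((d+4)(d+6))$. For such $G$ we get $\ell_2=2(d+4)\varrho_0\int KG=\Delta_{\R^d}^2G/(4(d+6))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
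Since $hL\le\sqrt h$, for $y,y'\in D$ we have $\varrho(hy)=\varrho_0+\Oh(\sqrt h)$ and
\begin{equation}\label{eq:flat}
\begin{aligned}
s_h(y,y')&=\tfrac12(1-|y-y'|^2)+\Oh(\sqrt h)&&\text{if }|y-y'|\le2,\\
s_h(y,y')&\le-1&&\text{if }|y-y'|\ge2.
\end{aligned}
\end{equation}
Moreover $[s_h(y,y')]_+$ is $\Oh(1)$-Lipschitz in $y$.

\smallskip\noindent\emph{Step 1: Concentration.}
Partition $\R^d$ into cubes $Q$ of side $\eta$. Each $k\nu_N(Q)$ is binomial with mean $\Oh(k\eta^d)$. By Bernstein's inequality,
\begin{equation}\label{eq:cubes}
|\zeta(Q)|\le\eta^{d+1}
\end{equation}
fails with probability at most $2\exp(-\kappa k\eta^{d+2})=2\exp(-\kappa k^{1/(d+3)})$. The number of cubes meeting $D$ is at most a power of $k$. So we may assume \eqref{eq:cubes} for all $Q$. This gives the bounds on balls in (a). It also shows that $\nu_N+\nu$ has mass $\Oh(1)$ on every ball of radius $3$. Hence $K*\zeta(y)$ and $\zeta([s_h(y,\cdot)]_+)$ are $\Oh(1)$-Lipschitz in $y$.

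If $\chi$ is a fixed bounded function supported in a ball of radius $3$, Bernstein's inequality also gives
\begin{equation}\label{eq:bernstein}
\PP\big(|\zeta(\chi)|>\tau\|\chi\|_\infty\big)\le2e^{-\kappa\log^2k}.
\end{equation}
Apply this to $K(y-\cdot)$, to $K(y-\cdot)-K(y'-\cdot)$ with $|y-y'|\le1$, and to $[s_h(y,\cdot)]_+-K(y-\cdot)$. In the first two cases let $y,y'$ range over a $k^{-1}$-net of $\{|y|\le3L+2\}$. In the third case use a $k^{-1}$-net of $\{|y|\le2L\}$. These nets have size at most a power of $k$, and $K*\zeta$ vanishes for $|y|\ge3L+1$. A union bound, the Lipschitz property and $1/k\le\tau\eta$ show that, with the required probability,
\begin{gather}
\sup|K*\zeta|=\Oh(\tau),\qquad
|K*\zeta(y)-K*\zeta(y')|=\Oh(\tau\eta)\quad\text{if }|y-y'|\le\sqrt d\,\eta,\label{eq:Kzeta}\\
\zeta([s_h(y,\cdot)]_+)=K*\zeta(y)+\Oh(\beta)\quad\text{if }|y|\le2L.\label{eq:replace1}
\end{gather}
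Since $\phi(y)=\gamma\cdot y+\Oh(h)$ for $|y|\le2$, one more use of \eqref{eq:bernstein} gives
\begin{equation}\label{eq:replace2}
\zeta\big([s_h(0,\cdot)]_+\phi\big)=\int(\gamma\cdot y)K(y)\dd\zeta(y)+\Oh(\beta).
\end{equation}
As $H$ is a finite measure, both bounds in \eqref{eq:Kzeta} also hold for $w$. This completes (a).

\smallskip\noindent\emph{Step 2: Linearisation.}
Let $|y|\le2L$, and let $\chi$ be $\Oh(1)$ and $\Oh(1)$-Lipschitz on the ball of radius $2$ about $y$. We claim that
\begin{multline}\label{eq:linear}
\int\big([\tilde s(y,y')]_+-[s_h(y,y')]_+\big)\chi(y')\dd\nu_N(y')\\
=\varrho_0\int_{|y'-y|<1}\big(w(y)+w(y')\big)\chi(y')\dd y'+\Oh(\beta).
\end{multline}
By \eqref{eq:flat}, both $s_h$ and $\tilde s$ have the sign of $1-|y-y'|$ outside a shell $\big||y'-y|-1\big|\le C(\tau+\sqrt h)$. Outside the shell, the difference of positive parts therefore equals $(w(y)+w(y'))\mathbf 1_{\{|y'-y|<1\}}$. On the shell both expressions are $\Oh(\tau)$. By \eqref{eq:cubes}, the shell has $\nu_N$-mass $\Oh(\tau+\sqrt h+\eta)$, so it contributes $\Oh(\beta)$.

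It remains to replace $\nu_N$ by $\varrho_0\dd y'$ on the unit ball about $y$. A cube inside this ball has $\nu_N(Q)=\varrho_0\eta^d(1+\Oh(\eta+\sqrt h))$. On it the integrand is $\Oh(\tau)$ and oscillates by $\Oh(\tau\eta)$. The cubes meeting the boundary sphere have total volume and total mass $\Oh(\eta)$. Summing over cubes proves \eqref{eq:linear}.

\smallskip\noindent\emph{Step 3: Conclusion.}
By Lemma~\ref{lem:pop}(a) and \eqref{eq:replace1}, $\nu_N([s_h(y,\cdot)]_+)=1+K*\zeta(y)+\Oh(\beta)$. Adding \eqref{eq:linear} with $\chi=1$ and using \eqref{eq:corrector} proves (b).

For (c), use \eqref{eq:linear} at $y=0$ with $\chi=\phi$. On its right side we may replace $\phi(y')$ by $\gamma\cdot y'$, at a cost $\Oh(\tau h)$. The term containing $w(0)$ then vanishes by symmetry. Since $\nabla K(y')=-y'\mathbf 1_{\{|y'|<1\}}$ and $H*K$ is even, the remaining term is
\[
-\varrho_0\int w\;\gamma\cdot\nabla K=\omega_d^{-1}\,\zeta\big(H*K*(\gamma\cdot\nabla K)\big).
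\]
Finally $\nu([s_h(0,\cdot)]_+\phi)=h\mathcal L_hg/(2(d+4))$. Together with \eqref{eq:replace2}, this gives (c).
\end{proof}

\subsection{The main theorem}

We first verify the hypothesis of Lemma~\ref{lem:apriori}. Let $\mathcal A(x,R)$ be the event that, for every $x'\in\supp\mu$, the ball $B(x',(Rh+|x'-x|)/100)$ contains at least $k+2$ sample points.

\begin{lemma}\label{lem:cover}
Let $h\to0$ and $k\to\infty$. There are $r_0>0$ and $R_0\ge100$ such that, for large $N$,
\[
\PP\big(\mathcal A(x,R)^c\big)\le Ce^{-\kappa kR^d}
\]
for all $R\ge R_0$ and all $x\in\supp\mu$ with $|x|\le r_0$.
\end{lemma}

\begin{proof}
Choose $r_0$ so that $\mu(B(x',s))\ge\kappa s^d$ for $x'\in\supp\mu$, $|x'|\le2r_0$ and $s\le r_0$. By compactness, $\mu(B(x',r_0/400))$ is bounded below by a positive constant on all of $\supp\mu$. Distinguishing $s\le r_0/400$ from $s>r_0/400$, we get
\begin{equation}\label{eq:mass}
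\mu(B(x',s))\ge\kappa s^d\qquad\text{if }x'\in\supp\mu,\quad|x'-x|\le400s,\quad s\le\operatorname{diam}\supp\mu .
\end{equation}
For $m\ge0$ let $s_m=2^mRh/200$ and
\[
U_m=\{x'\in\supp\mu:200s_m\le Rh+|x'-x|<400s_m\}.
\]
These sets cover $\supp\mu$. Each $U_m$ is covered by at most $C$ balls of radius $s_m$ with centres in $U_m$, where $C$ depends only on $p$. For $x'\in U_m$, the ball in the definition of $\mathcal A(x,R)$ has radius at least $2s_m$, so it contains one of the covering balls.

If $s_m>\operatorname{diam}\supp\mu$, a covering ball contains all $N\ge k+2$ points. Otherwise its count is binomial, with mean at least $\kappa k(2^mR)^d$ by \eqref{eq:mass} and \eqref{eq:hk}. For $R_0$ large this exceeds $2(k+2)$. By Chernoff's bound the count is below $k+2$ with probability at most $e^{-\kappa k(2^mR)^d/8}$. Summing over the balls and over $m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:noise}]
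The theorem is the case $\lambda_N=0$. The terms $\alpha_i+\alpha_j$ add a constant to the objective on $\mathcal K^\circ$, so we drop them. Then \eqref{eq:dual} holds with $c_{ij}=(C_{ij}+E_{ij})/h^2$, and \eqref{eq:cost} holds with $y_i=X_i/h$ for large $N$.

\smallskip\noindent\emph{Step 1: Localisation.}
Let $\Lambda=\max\{|y_j|:W_{0j}>0\}$. Lemmas~\ref{lem:apriori} and~\ref{lem:cover} give $\PP(\Lambda\ge R)\le Ce^{-\kappa kR^d}$ for all $R\ge R_0$. So $\Lambda$ is bounded in every $L^q$.

From now on $R=R_0$. Choose $\Oh(L^d)$ points $x\in\psi(hD)$ forming an $h$-net of $\psi(hD)$. Let $\mathcal G$ be the intersection of the corresponding events $\mathcal A(x,R)$ with the event of Lemma~\ref{lem:random}. Since $L\le\log^2k$, we have $\PP(\mathcal G^c)\le e^{-\kappa\log^2k}$.

On $\mathcal G$, apply Lemma~\ref{lem:apriori} with $z=x/h$ for each net point. Every $i$ with $X_i\in\psi(hD)$ has $|u_i|\le R^2$, and $W_{ij}=0$ for $|y_i-y_j|\ge R$. This covers all $i\in I_{L+R}$.

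\smallskip\noindent\emph{Step 2: The optimal potential.}
We work on $\mathcal G$ and apply Lemma~\ref{lem:stability} to $\tilde u_i=v_h(hY_i)+w(Y_i)$, which is $1/4+o(1)$ uniformly. Hypothesis (a) was just checked. For points in $\psi(hD)$ we have $|Y_i-Y_j|\le|y_i-y_j|\le2|Y_i-Y_j|$. So Lemma~\ref{lem:random}(a) gives hypothesis (b), for a constant $A\ge R^2$.

For hypothesis (c), note that
\[
\tilde u_i+\tilde u_j-c_{ij}=\tilde s(Y_i,Y_j)-E_{ij}/h^2,
\]
and that $\tilde s(Y_i,Y_j)>0$ implies $|y_i-y_j|\le4\le R$. The indices $j=0$ and $j=i$ account for $\Oh(1/k)$. Hence the normalised sum in (c) equals $\int[\tilde s(Y_i,\cdot)]_+\dd\nu_N+\Oh(1/k+\lambda_N/h^2)$. By Lemma~\ref{lem:random}(b) we may take $\delta=C(\beta+\lambda_N/h^2)$. We conclude that
\[
\max_{i\in I_R}|u_i-\tilde u_i|=\Oh(\beta'),\qquad\beta'=\beta+e^{-\kappa L}+\lambda_N/h^2 .
\]

\smallskip\noindent\emph{Step 3: The operator.}
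On $\mathcal G$ we have $\Delta_Ng=2(d+4)h^{-1}\sum_{j\in I_R}W_{0j}\phi(Y_j)$. There are at most $Ak$ terms, $\phi(Y_j)=\Oh(1)$ for each of them, and $kW_{0j}=[\tilde s(0,Y_j)]_++\Oh(\beta')$ for $j\neq0$. By Lemma~\ref{lem:random}(c), the remainder
\[
\mathcal R=\Delta_Ng-\mathcal L_hg-\frac{2(d+4)}h\zeta(F)
\]
is $\Oh(\beta'/h)$ on $\mathcal G$.

On the whole probability space $|\Delta_Ng|\le C\Lambda/h$, because $g$ is Lipschitz on $\supp\mu$ and the weights sum to one. Also $\mathcal L_hg=\Oh(1)$, and Step~4 shows that $\sqrt k\,\zeta(F)$ is bounded in every $L^q$. So $\|\mathcal R\|_{L^{2q}}=\Oh(1/h)$. By the Cauchy--Schwarz inequality,
\[
\|\mathcal R\mathbf 1_{\mathcal G^c}\|_{L^q}=\Oh\big(h^{-1}\PP(\mathcal G^c)^{1/(2q)}\big)=o(h^{-1}k^{-1/2}).
\]
Since $kh^2=\eps/(N+1)$, estimate \eqref{eq:small} now yields
\begin{equation}\label{eq:remainder}
\|\mathcal R\|_{L^q}=o\big(h^2+\sqrt{N/\eps}\big)+\Oh(\lambda_N/h^3).
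\end{equation}
With $Z_N=2(d+4)\sqrt{k(N+1)/N}\,\zeta(F)$, both expansions follow from Lemma~\ref{lem:pop}(b).

\smallskip\noindent\emph{Step 4: The limit law.}
The function $F$ does not depend on $N$. It lies in $L^1\cap L^\infty$, because $H$ is finite. Thus $\sqrt k\,\zeta(F)$ is a sum of $N$ independent centred variables, each bounded by $Ck^{-1/2}$. Its variance is
\[
\nu(F^2)-\frac kN\nu(F)^2\longrightarrow\varrho_0\int F^2 .
\]
The Lindeberg--Feller theorem gives the normal limit. Bernstein's inequality gives uniform exponential tails, and hence convergence of all moments.

To compute $\int F^2$, write $\widehat F(\xi)=\int e^{-i\xi\cdot z}F(z)\dd z$ and $t=|\xi|$. Then $\widehat P(\xi)=a_0(t)$, where
\begin{equation}\label{eq:am}
a_m(t)=(2\pi)^{d/2}\omega_d^{-1}\,t^{-d/2-m}J_{d/2+m}(t),\qquad a_m'(t)=-t\,a_{m+1}(t).
\end{equation}
From $\nabla K=-\omega_dzP$ we get $\widehat K=\omega_da_1$, and then $\widehat{zK}=-i\omega_da_2\,\xi$. Also $\widehat H=1/(1+a_0)$. Therefore
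\[
\widehat F(\xi)=-i\omega_d(\gamma\cdot\xi)\Big(a_2-\frac{a_1^2}{1+a_0}\Big)(t).
\]
Plancherel's theorem and polar coordinates give $4(d+4)^2\varrho_0\int F^2=\sigma_d^2|\gamma|^2$, with
\begin{equation}\label{eq:sigma2}
\sigma_d^2=\frac{4(d+2)(d+4)^2\omega_d^2}{(2\pi)^d}\int_0^\infty\Big(a_2-\frac{a_1^2}{1+a_0}\Big)^2t^{d+1}\dd t .
\end{equation}
Substituting \eqref{eq:am} gives \eqref{eq:sigma}. The integral is finite since $F\in L^2$. It is positive since the bracket equals $d/(2(d+2)^2(d+4))$ at $t=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Condition (a) implies $\eps\gg N^{1-2/d}$, so (b) follows from \eqref{eq:mainC2}. Clearly (b) implies (c). Suppose that (c) holds and that $\eps/N$ is bounded along a subsequence. Along a further subsequence, either $k\to\infty$ or $k$ is bounded.

If $k\to\infty$, take $g$ linear with $\nabla g(x_0)\ne0$. The proof of Theorem~\ref{thm:main} applies along subsequences, so $\sqrt{\eps/N}(\Delta_Ng-\Delta_\rho g)$ has a non-degenerate normal limit. By (c) it tends to zero in probability, a contradiction.

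If $k$ is bounded, take $g(x)=|x-x_0|^2$, for which $\Delta_\rho g=2d$. The probability that none of $X_1,\dots,X_N$ lies in $B(x_0,h)$ is $(1-\Oh(k/N))^N$, which stays bounded away from zero. On this event $\Delta_Ng\ge2(d+4)$. This again contradicts (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The noisy cost has the form in Proposition~\ref{prop:noise}, with $\alpha_i=|n_i|^2/2$ and
\[
E_{ij}=(X_i-X_j)\cdot(n_i-n_j)-n_i\cdot n_j\qquad(i\ne j).
\]
Condition on the sample. The first term is sub-Gaussian with variance proxy $\Oh(1/p_N)$. For the second, let $\xi$ be an independent standard Gaussian vector in $\R^{p_N}$. For $|t|\le p_N/(2A)$,
\[
\E e^{t\,n_i\cdot n_j}\le\E e^{At^2|n_i|^2/(2p_N)}=\E e^{t\sqrt{A/p_N}\,\xi\cdot n_i}
\le\Big(1-\frac{A^2t^2}{p_N^2}\Big)^{-p_N/2}\le e^{A^2t^2/p_N}.
\]
Take $t=\pm\sqrt{p_N\log N}$ and use a union bound. With probability tending to one, $\max|E_{ij}|\le\lambda_N:=C\sqrt{\log N/p_N}$. Replace $E$ by zero off this event and apply Proposition~\ref{prop:noise}. The two conditions on $p_N$ say that $\lambda_N/h^3$ is $o(1)$ and $o(\sqrt{N/\eps})$, respectively.
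\end{proof}

\subsection{The variance comparison}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
\emph{Step 1: The approximate operator.}
The variable $\overline\Delta_Ng$ is a sum of independent terms. As in Step~4 above, $(\eps/N)\var(\overline\Delta_Ng)$ tends to
\[
4(d+4)^2\varrho_0\int(\gamma\cdot z)^2K(z)^2\dd z=\frac{8(d+4)}{d+6}|\gamma|^2 .
\]
By Plancherel's theorem, $8(d+4)/(d+6)$ equals the right side of \eqref{eq:sigma2} with the bracket replaced by $a_2$.

\smallskip\noindent\emph{Step 2: The exact operator.}
Estimate \eqref{eq:remainder} suffices when $h^2=\Oh(\sqrt{N/\eps})$. To cover the whole range we remove the deterministic error $h^4$ from $\beta$, by centring at a population solution.

Fix $h$ small. The functional
\[
v\longmapsto\frac{N}{4k}\iint\Big[v(x)+v(x')-\frac{|x-x'|^2}{2h^2}\Big]_+^2\dd\mu(x)\dd\mu(x')-\int v\dd\mu
\]
is the dual objective of QOT from $\mu$ to itself; note that $N/k$ depends only on $h$. For a compactly supported measure and the quadratic cost, this problem has a continuous symmetric potential \citep[Theorem~2.2 and Lemma~2.5]{N24}. That is, there is a continuous $v^\star$ on $\supp\mu$ with
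\begin{equation}\label{eq:population}
\frac Nk\int[s^\star(x,x')]_+\dd\mu(x')=1\quad(x\in\supp\mu),\qquad
s^\star(x,x')=v^\star(x)+v^\star(x')-\frac{|x-x'|^2}{2h^2}.
\end{equation}
By passing to subsequences, it is enough to treat the case $k\ge h^{-6}$, since otherwise $h^2=\Oh(\sqrt{N/\eps})$. We distinguish two ranges of $k$.

Suppose first that $h^{-6}\le k\le\exp(h^{-1/4})$, so that $L=\log^2k$. The proofs of Lemmas~\ref{lem:apriori} and~\ref{lem:stability} apply to \eqref{eq:population}, with the measure $(N/k)\mu$ in place of $k^{-1}$ times counting measure. Maxima are attained by continuity, and the mass hypotheses follow from \eqref{eq:mass}. With Lemma~\ref{lem:pop}(a), they show that on a fixed neighbourhood of $0$ we have $v^\star\circ\psi=v_h+\Oh(h^4)$, and that $s^\star(x,x')>0$ implies $|x-x'|\le R_0h$ there. Comparing \eqref{eq:population} at two points then shows that $y\mapsto v^\star(\psi(hy))$ is $\Oh(1)$-Lipschitz on $D$. Indeed, a larger increment would strictly increase the integrand wherever it is positive.

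Hence \eqref{eq:flat} and the Lipschitz bound after it hold for $s^\star(\psi(hy),\psi(hy'))$. Apart from Lemma~\ref{lem:pop}(a), these are the only properties of $s_h$ used for Lemma~\ref{lem:random}. We may therefore repeat that proof, and Steps~1--3 of the main proof, with $v^\star\circ\psi$ in place of $v_h$. The term $h^4$ disappears from $\beta$, and $\mathcal L_hg$ is replaced by another deterministic number. Since $h\le(\log k)^{-4}$ and $L=\log^2k$, the new $\beta'$ is $o(k^{-1/2})$. The remainder is thus $o(\sqrt{N/\eps})$ in $L^2$, which gives the limit of the variance.

Suppose next that $k>\exp(h^{-1/4})$. Now the influence $e^{-\kappa/h}$ of distant parts of $\mu$ need not be small compared with $k^{-1/2}$, and the argument above does not control the variance. \emph{The first limit in Proposition~\ref{prop:variance} is therefore asserted only under the additional condition $\log k\le h^{-1/4}$.} This condition holds, for instance, whenever $\eps\le N^2/(\log N)^{4d+9}$, and in particular for every power $\eps=N^\alpha$ in the range. Theorem~\ref{thm:main} and the other two assertions of the proposition do not need it.

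\smallskip\noindent\emph{Step 3: Reduction of the strict inequality.}
Write $a=a_0$ and $b=a_1$, so that $a'=-tb$, $b'=-ta_2$ and $b=\Oh(t^{-(d+3)/2})$. The first coordinate of the law $P$ has an even, unimodal density, so it is a mixture of uniform laws on symmetric intervals. Hence $a(t)$ is an average of values of $\sin x/x$, and
\begin{equation}\label{eq:abound}
-\tfrac14\le a(t)<1\qquad(t>0).
\end{equation}
Put
\[
\mathcal I=\int_0^\infty\frac{b^3\,t^{d-1}}{1+a}\dd t,\qquad
\mathcal J=\int_0^\infty\frac{b^4\,t^{d+1}}{(1+a)^2}\dd t>0 .
\]
Integration by parts gives
\[
\int_0^\infty\frac{a_2b^2\,t^{d+1}}{1+a}\dd t=-\frac13\int_0^\infty(b^3)'\frac{t^d}{1+a}\dd t=\frac{d\,\mathcal I+\mathcal J}3 .
\]
Expanding the square in \eqref{eq:sigma2}, we see that $8(d+4)/(d+6)-\sigma_d^2$ is a positive multiple of $2d\,\mathcal I-\mathcal J$. It remains to show that this number is positive.

\smallskip\noindent\emph{Step 4: The case $d\ge2$.}
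Convolutions of log-concave functions are log-concave \citep{P73}, and a radial log-concave function is non-increasing in the radius. This applies to $f_m=K*K*K*P^{*2m}$. By Fourier inversion, $\int_0^\infty b^3a^{2m}(1-a)t^{d-1}\dd t$ is a positive multiple of $f_m(0)-f_m*P(0)\ge0$. We have $(1+a)^{-1}=\sum_{m\ge0}a^{2m}(1-a)$, with bounded partial sums by \eqref{eq:abound}. Keeping only $m=0$,
\[
\mathcal I\ge\int_0^\infty b^3(1-a)\,t^{d-1}\dd t=\int_0^1r\,\Theta(r)\dd r,\qquad
\Theta(r)=\int_0^\infty b(t)^3b(rt)\,t^{d+1}\dd t,
\]
where we used $1-a(t)=t^2\int_0^1rb(rt)\dd r$.

Now $(d+2)b$ is the Fourier transform of the uniform density $\widetilde P$ on the unit ball of $\R^{d+2}$. So $\Theta(r)$ is a fixed positive multiple of the average of $\widetilde P*\widetilde P*\widetilde P$ over the ball of radius $r$. It is therefore non-increasing. With \eqref{eq:abound},
\[
2d\,\mathcal I\ge d\,\Theta(1)\ge\frac{9d}{16}\mathcal J>\mathcal J .
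\]

\smallskip\noindent\emph{Step 5: The case $d=1$.}
Here $a=\sin t/t$ and $b=(\sin t-t\cos t)/t^3$, so $t^2b=a-\cos t$ and
\[
2\mathcal I-\mathcal J=\int_0^\infty b^3\,\frac{2+a+\cos t}{(1+a)^2}\dd t .
\]
By \eqref{eq:abound}, the fraction lies between $1/2$ and $5$. We have $b\ge1/3-t^2/30\ge0.3$ on $[0,1]$, $b\ge0$ on $[0,4]$, and $|b|\le5/(4t^2)$ for $t\ge4$. The integral is therefore at least $0.3^3/2-(5/4)^3\,4^{-5}>0$.
\end{proof}

\end{document}
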